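# Confidence regions of stochastic variational inequalities: reverse error bounds and optimal rates for semialgebraic problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study confidence balls that must contain at least one solution of a stochastic variational inequality when no error bound constant is given. The main results concern semialgebraic problems with finitely many random coefficients, a known variance bound, and finitely many solutions for generic coefficients. The true solution set may be a continuum. At every distribution with nonsingular covariance and variance strictly below the bound, uniformly valid balls with radius of order $N^{-\beta/2}$ exist if and only if a weighted *reverse error bound* of order $\beta$ holds. The best exponent is a nonincreasing, left-continuous step function of the confidence level, with finitely many jumps, all at rational levels, and with rational or infinite values. Every such function with finite values occurs. In particular, there is a stochastic linear complementarity problem whose 95% confidence balls can shrink at rate $N^{-1/2}$ while its 99% balls cannot shrink at all. For problems on a compact convex body whose sample maps are known only to satisfy a $C^k$ bound, we show that shrinking balls exist exactly when the problem has an essential solution.

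**KEYWORDS** Stochastic variational inequalities; non-asymptotic confidence regions; error bounds; non-unique solutions; optimal rates

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C33; 90C15; 62F25

## 1. Introduction

Let $\mathcal C\subseteq\mathbb R^n$ be nonempty, closed and convex. The stochastic variational inequality problem (SVIP) asks for $x\in\mathcal C$ such that

$$(y-x)^Tf(x)\ge0\quad\forall y\in\mathcal C,\qquad f(x):=\mathbb E_P[F(x,\xi)].\tag{1}$$

It covers equations, complementarity problems and equilibrium problems with uncertain data [2,3]. Usually $P$ is known only through an independent sample $\xi_1,\dots,\xi_N$, and one needs to say how far a computed point is from a true solution. There are three established ways to do this.

*Normal map approach.* Lu and Budhiraja [4] and Lamm et al. [5] obtain asymptotic regions and component-wise intervals under conditions that make the solution locally unique and Lipschitz in the data.

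*Covering approach.* Inverting a criterion function gives sets that cover the whole solution set, or each solution with prescribed probability [8,9]. Such sets cannot shrink to a point when there are several solutions.

*Error bound approach.* Liu and Zhang [1] require only that a ball contain *some* solution. They convert sampling error into a radius through an error bound, so their balls shrink without uniqueness. The constant and exponent of the error bound are inputs, although they depend on the unknown $f$. The confidence sets of Pflug [6] and Vogel [7] use a given growth function in a similar way.

This leaves a basic question. If the error bound is not supplied, how small can a ball containing a solution be?

We answer it for semialgebraic problems whose solution set $S(\theta)$ depends on $\theta=\mathbb E_P\xi$ and is finite for generic $\theta$. An error bound at the true parameter $\theta_0$ says that perturbed solutions are close to $S(\theta_0)$. The property that matters turns out to go in the opposite direction: finitely many fixed, weighted points of $S(\theta_0)$ must be close to $S(\theta)$. The points that are close may change with $\theta$, but their total weight must be at least the confidence level. We call this a *reverse error bound* (REB). The argument has three steps.

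**Step 1.** We show that the best randomized choice of a centre can be replaced, without changing the rate, by a fixed distribution on finitely many true solutions. The best REB order $\beta_{\theta_0}(p)$ at level $p$ is a rational step function of $p$, with the value $\infty$ allowed (Theorem 3.1).

**Step 2.** Given a variance bound, we construct balls that are valid for every $N$ and attain this order. When the covariance is nonsingular and the variance bound is strict, no uniformly valid procedure does better (Theorems 3.2 and 3.3). In the sense of Definition 2.1,

$$\text{rate }N^{-\beta/2}\text{ is attainable at level }p
\iff \mathrm{REB}(\beta,p)
\iff \beta\le\beta_{\theta_0}(p).\tag{2}$$

**Step 3.** We show that every finite-valued step function allowed by Step 1 occurs. Those with values at most one occur for linear complementarity problems, which always have a local Lipschitzian error bound (Theorem 4.1).

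We also determine when shrinking is possible for general $C^k$ sample maps on a compact convex body (Theorem 3.4).

Several ingredients have predecessors. The REB with one point is Hölder lower semicontinuity, whose Lipschitz version is studied in [14]. Its qualitative form is the essentiality of Fort [12] and Wu and Jiang [13], for which degree theory gives sufficient conditions [15]. Lower bounds from indistinguishable distributions are classical when one specified parameter must be covered [10,11]. The counting argument in Lemma 3.1 comes from the theory of fractional covers [16]. To our knowledge, the weighted condition, its necessity and the classification of rates are new.

Section 2 gives the model and the REB. Section 3 proves (2) and Theorem 3.4. Section 4 realizes the possible rates.

## 2. Preliminaries

We first fix the statistical model and then compare the two kinds of error bound.

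### 2.1. Model and confidence regions

**Assumption 2.1:**

(a) $\mathcal C$ is semialgebraic, $\xi\in\mathbb R^d$, and
$$F(x,\xi)=\varphi_0(x)+\sum_{l=1}^d\xi^{(l)}\varphi_l(x)$$
with known continuous semialgebraic maps $\varphi_l:\mathcal C\to\mathbb R^n$.

(b) The solution set $S(\theta)$ of (1) with $f=F(\cdot,\theta)$ is finite, possibly empty, for a dense set of $\theta\in\mathbb R^d$.

Part (b) is automatic if the span of $\varphi_1,\dots,\varphi_d$ contains the constant maps. Indeed, the normal map $z\mapsto F(\Pi_{\mathcal C}z,\theta)+z-\Pi_{\mathcal C}z$ is a semialgebraic map of $\mathbb R^n$ to itself, so its fibre over $a$ is finite for a dense set of $a$. That fibre projects onto the solution set for $F(\cdot,\theta)-a$. Thus the assumption covers all linear and polynomial complementarity problems whose constant term is a free random vector, including the examples of [1].

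We use four standard facts about semialgebraic sets [17,18].

- They are closed under first-order definitions.
- Semialgebraic families of nonempty sets have semialgebraic selections.
- The finite members of a semialgebraic family have bounded cardinality.
- A semialgebraic function of $\varepsilon>0$ is, near zero, a convergent Puiseux series, which can be differentiated termwise.

Fix $B\ge1$ such that $\{\theta:|S(\theta)|\le B\}$ is dense, and call these parameters *generic*. The graph of $S$ is closed and semialgebraic. We put $\operatorname{dist}(x,\emptyset)=\infty$.

Let $\sigma>0$ be known, and let $\mathcal P$ consist of all distributions with $\mathbb E_P\|\xi-\theta_P\|^2\le\sigma^2$, where $\theta_P=\mathbb E_P\xi$. Call $P$ *regular* if this inequality is strict and its covariance matrix is nonsingular.

**Definition 2.1:** A possibly randomized procedure returning $(\hat x_N,\hat r_N)\in\mathbb R^n\times[0,\infty]$ has *level* $p\in(0,1)$ if

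$$\operatorname{Prob}_P\{\operatorname{dist}(\hat x_N,S(\theta_P))\le\hat r_N\}\ge p\qquad\forall P\in\mathcal P,\ \forall N.\tag{3}$$

The rate $N^{-\beta/2}$ is *attainable* at $P$ and level $p$ if, for every $\eta>0$, there are a procedure of level $p$ and a constant $K$ such that
$$\liminf_{N\to\infty}\operatorname{Prob}_P\{\hat r_N\le KN^{-\beta/2}\}\ge1-\eta.$$

Validity is required over the whole model, while size is measured at one distribution. The procedure may be tailored to that distribution.

### 2.2. Reverse error bound conditions

**Definition 2.2:** Let $0<\beta<\infty$ and $p\in(0,1]$. Condition $\mathrm{REB}(\beta,p)$ holds at $\theta_0$ if there are distinct $x_1,\dots,x_m\in S(\theta_0)$, nonnegative weights $w_j$ with sum one, and $c>0$ such that

$$\sum\big\{w_j:\ \operatorname{dist}(x_j,S(\theta))\le c\|\theta-\theta_0\|^\beta\big\}\ge p\tag{4}$$

for all $\theta$ near $\theta_0$. A point satisfying the distance inequality in (4) is said to be *tracked* at $\theta$.

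**Lemma 2.1:** *Suppose that Assumption 2.1 holds.*

(i) *Fix finitely many weighted points and a continuous function $r(\theta)$. If the points within $r(\theta)$ of $S(\theta)$ have weight at least $p$ for a dense set of $\theta$ in a closed ball, the same holds throughout the ball.*

(ii) *To prove $\mathrm{REB}(\beta,p)$, it suffices to verify (4) for generic $\theta\ne\theta_0$ near $\theta_0$, using finitely many points of $\mathbb R^n$ of total weight at most one.*

**Proof:** (i) Let $\theta_k\to\theta$ within the dense set. Along a subsequence, the same points lie within $r(\theta_k)$ of $S(\theta_k)$. Since the graph is closed, they lie within $r(\theta)$ of $S(\theta)$.

(ii) Apply (i). By closedness, a point outside $S(\theta_0)$ is not tracked at any $\theta$ near $\theta_0$. Delete such points, merge repeated ones and normalize the weights. ∎

The next two examples show that the ordinary error bound can suggest a rate that is either too fast or too slow.

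**Example 2.1:** Let $\mathcal C=[0,1]$ and $F(x,\xi)=\xi$. Then $S(\theta)$ is $\{0\}$, $[0,1]$ or $\{1\}$ according as $\theta$ is positive, zero or negative. A global Lipschitzian error bound for the natural residual holds at every $\theta$, but its constant is $1/|\theta|$ for $0<|\theta|<1$. At $\theta_0=0$, equal weights on $0$ and $1$ give $\mathrm{REB}(\beta,1/2)$ for every $\beta$. No REB holds at a level above $1/2$.

**Example 2.2:** Let $\mathcal C=\mathbb R^4$, identified with $\mathbb C^2$, let $k\ge3$, and put
$$F((z,w),\xi)=(zw,\ z^k+w^{k(k-1)})-\xi.$$
Then $S(0)=\{0\}$, and the points $(0,w)$ show that the error bound exponent is at most $1/(k(k-1))$.

Let $\theta=(a,b)$ with $\|\theta\|\le1$. If $a=0$, then $(b^{1/k},0)$ is a solution. Otherwise the solutions are $(a/w,w)$ with $w^{k^2}-bw^k+a^k=0$. The product of the roots has modulus $|a|^k$, so one root has $|w|\le|a|^{1/k}$. For this root, $|z|^k\le|b|+|a|^{k-1}\le2\|\theta\|$. Hence $\mathrm{REB}(1/k,1)$ holds.

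## 3. Reverse error bound approach

We begin with the deterministic part of (2). Say that a probability measure $\mu$ on $\mathbb R^n$ is *$(\varepsilon,p,r)$-feasible at $\theta_0$* if

$$\mu\{x:\operatorname{dist}(x,S(\theta))\le r\}\ge p\qquad\text{whenever }\|\theta-\theta_0\|\le\varepsilon.\tag{5}$$

Let $\rho(\theta_0,\varepsilon,p)$ be the infimum of the $r>0$ for which such a measure exists, with $\inf\emptyset=\infty$. Define $\rho_m$ in the same way using measures supported on at most $m$ points. Both are nondecreasing in $\varepsilon$ and $p$.

**Theorem 3.1:** *Suppose that Assumption 2.1 holds. There is a finite set $\Lambda$ of rational numbers, depending only on $S$, such that every $\theta_0$ has a nonincreasing function $\beta_{\theta_0}:(0,1]\to\mathbb Q_{\ge0}\cup\{\infty\}$ with the following properties.*

(i) *For $0<\beta<\infty$,*
$$\mathrm{REB}(\beta,p)\text{ at }\theta_0\iff\rho(\theta_0,\varepsilon,p)=O(\varepsilon^\beta)\text{ as }\varepsilon\downarrow0\iff\beta\le\beta_{\theta_0}(p).$$
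*If $\beta_{\theta_0}(p)<\infty$, then $\rho(\theta_0,\varepsilon,p)\ge c\,\varepsilon^{\beta_{\theta_0}(p)}$ for some $c>0$ and all small $\varepsilon$.*

(ii) *If $p<p'$ and $[p,p')\cap\Lambda=\emptyset$, then $\beta_{\theta_0}(p)=\beta_{\theta_0}(p')$.*

(iii) *If $p>B/(B+1)$, then $\mathrm{REB}(\beta,p)$ holds if and only if a single $x^*\in S(\theta_0)$ satisfies $\operatorname{dist}(x^*,S(\theta))=O(\|\theta-\theta_0\|^\beta)$.*

The proof uses three lemmas, all under Assumption 2.1. The first bounds the number of centres independently of $\varepsilon$, with no loss in the level.

**Lemma 3.1:** *If $m\ge5^nB/p$, then $\rho\le\rho_m\le2\rho$ at $(\theta_0,\varepsilon,p)$.*

**Proof:** The first inequality is clear. Let $\mu$ be $(\varepsilon,p,r)$-feasible, and let $V$ be a maximal $r$-separated subset of $\mathbb R^n$. Moving each point to a nearest point of $V$ gives an $(\varepsilon,p,2r)$-feasible measure $\mu'$ on $V$. For generic $\theta$ in the $\varepsilon$-ball, put
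$$E_\theta=\{v\in V:\operatorname{dist}(v,S(\theta))\le2r\}.$$
Comparing volumes gives $|E_\theta|\le5^nB$. Since $V$ is countable, these sets can be listed as $E_1,E_2,\dots$, with repetitions if necessary.

For each $k$, consider the finite linear program
$$\min\sum_vt_v\quad\text{s.t.}\quad t\ge0,\qquad\sum_{v\in E_i}t_v\ge1\quad(i\le k),$$
with variables indexed by $E_1\cup\dots\cup E_k$. The vector $\mu'/p$ shows that its value is at most $1/p$. Let $t^k$ and $y^k$ be primal and dual optimal solutions. By complementary slackness, $t^k_v>0$ implies $\sum_{i:v\in E_i}y_i^k=1$. Therefore
$$|\operatorname{supp}t^k|\le\sum_{i\le k}|E_i|\,y_i^k\le5^nB/p.$$

Extend $t^k$ by zero and take a pointwise convergent subsequence. Its limit $t$ has at most $m$ nonzero entries and total mass at most $1/p$. It satisfies every constraint, because each $E_i$ is finite. Normalizing $t$ and applying Lemma 2.1(i) gives an $(\varepsilon,p,2r)$-feasible measure. ∎

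The function $\rho_m$ has a first-order definition, so it is semialgebraic. By Lemma 3.1 and Puiseux expansion, exactly one of the following holds as $\varepsilon\downarrow0$:

- $\rho(\theta_0,\varepsilon,p)$ is bounded away from zero;
- it has exact order $\varepsilon^\gamma$ for a positive rational $\gamma$;
- it vanishes for small $\varepsilon$.

Define $\beta_{\theta_0}(p)$ to be $0$, $\gamma$ or $\infty$, respectively. The next lemma shows that the centres and their weights need not depend on $\varepsilon$.

**Lemma 3.2:** *$\mathrm{REB}(\beta,p)$ holds at $\theta_0$ if and only if $\beta\le\beta_{\theta_0}(p)$.*

**Proof:** The measure in (4) is $(\varepsilon,p,c\varepsilon^\beta)$-feasible for small $\varepsilon$, which proves one direction.

For the converse we may increase $\beta$ and assume that it is rational. By Lemma 3.1 and semialgebraic selection, there are a constant $K$ and semialgebraic points $x_j(t)$ and weights $w_j(t)$, $j\le m$, that form a $(t,p,Kt^\beta)$-feasible measure for small $t>0$. The weights have limits $w_j$. Call $j$ *fixed* if $x_j(t)=x_j+O(t^\beta)$ for some $x_j\in\mathbb R^n$, and *moving* otherwise.

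If $j$ is moving, some coordinate $\phi$ of $x_j(t)$ has a Puiseux series whose smallest nonzero exponent $\lambda$ is less than $\beta$. For small $\varepsilon$, this coordinate is monotone on $[\varepsilon,2\varepsilon]$ and satisfies $|\phi'|\ge c_1\varepsilon^{\lambda-1}$ there, with $c_1>0$.

Let $\theta$ be generic, with $\|\theta-\theta_0\|=\varepsilon>0$. Since $|S(\theta)|\le B$, the set of $t\in[\varepsilon,2\varepsilon]$ for which this moving point satisfies $\operatorname{dist}(x_j(t),S(\theta))\le Kt^\beta$ has length at most
$$\frac{2BK(2\varepsilon)^\beta}{c_1\varepsilon^{\lambda-1}}=o(\varepsilon).$$
This estimate is uniform in $\theta$. Hence, for small $\varepsilon$, there is $t\in[\varepsilon,2\varepsilon]$ at which no moving point is within $Kt^\beta$ of $S(\theta)$.

Apply feasibility at this $t$. For a constant $c$ independent of $\theta$, the set
$$J(\theta)=\{j\text{ fixed}:\operatorname{dist}(x_j,S(\theta))\le c\varepsilon^\beta\}$$
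satisfies $\sum_{j\in J(\theta)}w_j(t)\ge p$. Thus $\sum_{j\in J(\theta)}w_j\ge p-o(1)$, uniformly in $\theta$. The numbers $w_j$ have only finitely many subset sums, so this sum is at least $p$ for small $\varepsilon$. Lemma 2.1(ii) completes the proof. ∎

The last lemma prevents jumps from accumulating at level zero.

**Lemma 3.3:** *There is an integer $m_0$, depending only on $S$, such that $\mathrm{REB}(\beta,p)$ at $\theta_0$ for any $p>0$ implies $\mathrm{REB}(\beta,1/m_0)$ at $\theta_0$.*

**Proof:** We need $\beta$ to vary as a parameter, so we work in the real exponential field, which is o-minimal [19]. In an o-minimal structure, dimension is definable in families, the fibre dimension formula holds, and finite members of a definable family have bounded cardinality [17, Chapters 3–4].

Fix $u=(\theta_0,\beta,c)$ with $\beta,c>0$. Call a finite set $T$ *sufficient* if some point of $T$ is tracked at each generic $\theta$ near $\theta_0$. Let $X_u$ consist of the tuples $e=(e_1,\dots,e_B)\in(\mathbb R^n)^B$ for which there is a set $L$ of at most $B$ points with the following property. For every $\eta>0$, some generic $\theta$ with $\|\theta-\theta_0\|<\eta$ satisfies:

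- every point of $S(\theta)$ is within $\eta$ of $L$ or has norm greater than $1/\eta$;
- no point of $L\setminus\{e_1,\dots,e_B\}$ is tracked at $\theta$.

The family $X_u$ is definable. We claim that $T$ is sufficient exactly when it contains an entry of every tuple in $X_u$.

If $T$ misses a tuple $e\in X_u$, take the parameters $\theta$ above with $\eta$ small. The first condition prevents points of $T\setminus L$ from being tracked, and the second does so for $T\cap L$. Thus $T$ is not sufficient.

Conversely, suppose that no point of $T$ is tracked along generic $\theta_k\to\theta_0$. Pass to a subsequence along which the number of solutions is constant and each solution converges or escapes to infinity. Let $L$ be the set of finite limits. List $L\setminus T$ as a tuple, adding points outside $T$ if needed. This tuple belongs to $X_u$ and misses $T$. The claim follows.

Now put $X^0=X_u$. If $X^l$ is nonempty, define
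$$T^l=\big\{x:\ \dim\{e\in X^l:e_i=x\}=\dim X^l\ \text{ for some }i\big\},$$
and otherwise put $T^l=\emptyset$. Let $X^{l+1}$ consist of the tuples in $X^l$ that miss $T^l$. Each $T^l$ is finite by the fibre dimension formula, and is definable uniformly in $u$. So $T^*=T^0\cup\dots\cup T^{nB}$ has at most $m_0$ points, where $m_0$ is independent of $u$.

An REB provides a finite sufficient set $T$. If $X^l\ne\emptyset$, then $X^{l+1}$ is covered by the finitely many sets $\{e\in X^l:e_i=x\}$ with $x\in T\setminus T^l$. Each has dimension less than $\dim X^l$. Hence $X^{nB+1}$ is empty and $T^*$ is sufficient. Give its points weight $1/m_0$ and apply Lemma 2.1(ii). ∎

**Proof of Theorem 3.1:** Monotonicity and part (i) follow from the definition of $\beta_{\theta_0}$ and Lemma 3.2.

(ii) By Lemma 3.3, $\beta_{\theta_0}$ is constant on $(0,1/m_0]$. We may therefore assume $p\ge1/m_0$. Put $m=5^nBm_0$. For a nonempty family $\mathcal E$ of subsets of $\{1,\dots,m\}$, let
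$$v(\mathcal E)=\max_{w\ge0,\ \sum w_j=1}\ \min_{J\in\mathcal E}\ \sum_{j\in J}w_j.$$
These are the values of finitely many rational linear programs. Let $\Lambda$ be the set of these values.

Consider an $(\varepsilon,p,r)$-feasible measure on $x_1,\dots,x_m$. The sets $\{j:\operatorname{dist}(x_j,S(\theta))\le r\}$, for $\|\theta-\theta_0\|\le\varepsilon$, form a family $\mathcal E$ with $v(\mathcal E)\ge p$. As $[p,p')$ misses $\Lambda$, we have $v(\mathcal E)\ge p'$. Changing only the weights therefore gives feasibility at level $p'$. So $\rho_m$ is the same at both levels, and Lemma 3.1 gives (ii).

(iii) A single such point gives an REB at every level. Conversely, assume (4), and let $J(\theta)$ index the tracked points. In a sufficiently small neighbourhood of $\theta_0$, different points must be tracked by different solutions. Thus $|J(\theta)|\le B$ for generic $\theta$ there.

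Fix one such parameter $\theta_1$. If no index belongs to all these generic sets $J(\theta)$, choose for each $j\in J(\theta_1)$ one that omits $j$. Together with $J(\theta_1)$, we obtain at most $B+1$ sets with empty intersection. Their complements cover all indices, so $1\le(B+1)(1-p)$, a contradiction. Hence one point is tracked at all nearby generic parameters, and Lemma 2.1(i) removes genericity. ∎

### 3.1. Non-asymptotic confidence regions

Fix $p\in(0,1)$. Choose $p'\in[p,1)$, $\delta\in(0,1)$ and $\kappa\in[0,1)$ with

$$(1-\kappa)(1-p'+\delta)\le1-p.\tag{6}$$

Let $\hat\theta_N$ be the sample mean, and put
$$m=\lceil5^nB/p'\rceil,\qquad\varepsilon_N=\frac{\sigma}{\sqrt{\delta N}},\qquad R_N=\rho_m(\hat\theta_N,\varepsilon_N,p')+e^{-N}.$$

If $R_N<\infty$, select a measure on at most $m$ points that is $(\varepsilon_N,p',R_N)$-feasible at $\hat\theta_N$, and draw $\hat x_N$ from it. The selection can be semialgebraic in $\hat\theta_N$, hence measurable. If $R_N=\infty$, put $\hat x_N=0$. Finally, independently of everything else, return $\hat r_N=\infty$ with probability $\kappa$ and $\hat r_N=R_N$ otherwise.

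**Theorem 3.2:** *Under Assumption 2.1, this procedure has level $p$. For every $P\in\mathcal P$ and every finite $\beta$ with $0<\beta\le\beta_{\theta_P}(p')$,*
$$R_N=O_P(N^{-\beta/2}).$$

**Proof:** Chebyshev's inequality gives $\|\hat\theta_N-\theta_P\|\le\varepsilon_N$ with probability at least $1-\delta$. On this event, feasibility shows that $\operatorname{dist}(\hat x_N,S(\theta_P))>R_N$ has conditional probability at most $1-p'$. Now (6) gives (3).

The $\varepsilon_N$-ball about $\hat\theta_N$ lies in the ball about $\theta_P$ of radius $\varepsilon_N+\|\hat\theta_N-\theta_P\|=O_P(N^{-1/2})$. By Lemma 3.1,
$$R_N\le2\rho\big(\theta_P,\ \varepsilon_N+\|\hat\theta_N-\theta_P\|,\ p'\big)+e^{-N}.$$
Apply Theorem 3.1(i). ∎

Two choices in (6) are useful.

(a) Take $\kappa=0$, $p'>p$ with $(p,p')\cap\Lambda=\emptyset$, and $\delta=p'-p$. This one procedure has $\hat r_N=O_P(N^{-\beta/2})$ for every finite $\beta$ with $0<\beta\le\beta_{\theta_P}(p)$, at every $P$ for which $p$ is not a jump of $\beta_{\theta_P}$.

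(b) Take $p'=p$, any $\kappa\in(0,1)$, and $\delta=\kappa(1-p)$. This attains those rates at every $P$, including at jumps, apart from an event of probability $\kappa$.

Neither choice uses an error bound constant, an exponent or the dimension of the true solution set.

### 3.2. Optimality of the confidence regions

**Theorem 3.3:** *Suppose that Assumption 2.1 holds, $P$ is regular and $\beta_{\theta_P}(p)<\infty$. There are $c,\eta>0$ and $N_0$ such that every procedure of level $p$ satisfies*
$$\operatorname{Prob}_P\{\hat r_N\ge cN^{-\beta_{\theta_P}(p)/2}\}\ge\eta\qquad\forall N\ge N_0.$$
*In particular, the radius cannot tend to zero in probability if $\beta_{\theta_P}(p)=0$.*

**Proof:** Write $\theta_0=\theta_P$. By Theorem 3.1(ii), there is $p_-\in(0,p)$ with $\beta_{\theta_0}(p_-)=\beta_{\theta_0}(p)$. Put $\eta=(p-p_-)/2$.

Let $T(\xi)$ be $(\xi-\theta_0)\mathbf 1\{\|\xi-\theta_0\|\le L\}$ minus its mean. For large $L$, the matrix $G=\mathbb E_P[(\xi-\theta_0)T(\xi)^T]$ is invertible. For $\theta$ near $\theta_0$, define
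$$dQ_\theta=\big(1+T(\xi)^TG^{-1}(\theta-\theta_0)\big)\,dP.$$
The density differs from one by at most $K\|\theta-\theta_0\|$ for a constant $K$, and $Q_\theta$ has mean $\theta$. Since the variance bound is strict at $P$, we have $Q_\theta\in\mathcal P$ for $\theta$ near $\theta_0$. The $\chi^2$ bound for product measures gives
$$d_{\rm TV}(Q_\theta^N,P^N)\le\tfrac12\big[(1+K^2\|\theta-\theta_0\|^2)^N-1\big]^{1/2}.$$
For a small constant $a>0$ and large $N$, this is at most $\eta$ whenever $\|\theta-\theta_0\|\le a/\sqrt N$.

Let $0<r<\rho(\theta_0,a/\sqrt N,p_-)$. The law of $\hat x_N$ under $P$ is not $(a/\sqrt N,p_-,r)$-feasible. So some $\theta$ in this ball has
$$\operatorname{Prob}_P\{\operatorname{dist}(\hat x_N,S(\theta))\le r\}<p_-.$$
Validity at $Q_\theta$ then yields
$$p-\eta\le\operatorname{Prob}_P\{\operatorname{dist}(\hat x_N,S(\theta))\le\hat r_N\}\le p_-+\operatorname{Prob}_P\{\hat r_N>r\}.$$
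Thus $\operatorname{Prob}_P\{\hat r_N>r\}\ge\eta$, and Theorem 3.1(i) finishes the proof. ∎

The proof uses validity only for small bounded reweightings of $P$. Knowing the support of $\xi$ would therefore not improve the rate. Theorems 3.1–3.3, with choice (b), now give (2).

**Corollary 3.1:** *Suppose that Assumption 2.1 holds and $P$ is regular. For $0<\beta<\infty$ and $p\in(0,1)$, the rate $N^{-\beta/2}$ is attainable at $P$ and level $p$ if and only if $\mathrm{REB}(\beta,p)$ holds at $\theta_P$.*

Component-wise intervals were obtained in [1] under a separability condition on $F$. Here that condition is not needed.

**Corollary 3.2:** *Suppose that Assumption 2.1 holds and $S$ is locally bounded, as it is when $\mathcal C$ is bounded. Theorems 3.1–3.3 and Corollary 3.1 hold for intervals containing the $i$th component of some solution, with $S$ replaced by $S_i(\theta)=\{x_i:x\in S(\theta)\}$.*

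**Proof:** The proofs use only that $S$ has closed semialgebraic graph and at most $B$ points on a dense set. The map $S_i$ inherits these properties, with closedness following from local boundedness. ∎

For affine problems there is often no intermediate rate.

**Corollary 3.3:** *Suppose that Assumption 2.1 holds, $\mathcal C$ is polyhedral and $F(x,\theta)=M(\theta)x+q(\theta)$. Suppose also that either*

(a) *$M$ is constant, or*

(b) *$\theta=(\theta',q)$, $M$ depends only on $\theta'$, and $p>B/(B+1)$.*

*Then, at each regular $P$, either the rate $N^{-1/2}$ is attainable at level $p$, or no procedure of level $p$ has radius tending to zero in probability.*

**Proof:** It suffices to show that an REB of positive order implies one of order one.

(a) The graph of $S$ is a finite union of polyhedra [20]. If $x_j$ is tracked at $\theta$ near $\theta_0$, the corresponding point of the graph lies in a polyhedron that contains $(\theta_0,x_j)$. Hoffman's bound for that polyhedron gives $\operatorname{dist}(x_j,S(\theta))=O(\|\theta-\theta_0\|)$.

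(b) Take $x^*$ from Theorem 3.1(iii). Write $M_0,q_0$ for the true data and put $a=(M-M_0)x^*+q-q_0$. By the reduction lemma for polyhedral sets [21, Lemma 2E.4], there are a cone $\mathcal K$ and $r_0,\eta_0>0$ such that
$$x^*+y\in S(\theta)\iff0\in My+a+N_{\mathcal K}(y)$$
whenever $\|y\|\le r_0$ and $\|a\|,\|\theta'-\theta_0'\|\le\eta_0$. Here $N_{\mathcal K}$ is the normal cone. After decreasing $\eta_0$, the REB gives such a solution $y$ for all these data. For fixed $M$, the inclusion is positively homogeneous in $(y,a)$. Scaling from $\|a\|=\eta_0$ gives a solution with $\|y\|\le r_0\|a\|/\eta_0$. ∎

### 3.3. Confidence regions for general sample maps

We now drop Assumption 2.1. Let $\mathcal C$ be compact and convex with nonempty interior, and fix an integer $k\ge0$. The observations are the maps $F_j=F(\cdot,\xi_j)$. The model consists of all distributions on the closed ball of radius $\sigma$ in $C^k(\mathcal C,\mathbb R^n)$. Norms of maps below are $C^k$ norms, $S(g)$ is the solution set for $g$, and level $p$ is defined as in (3).

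A solution $x^*\in S(f)$ is *essential* if $\operatorname{dist}(x^*,S(g))\to0$ as $\|g-f\|\to0$. In this model, the possibility of shrinking does not depend on the level.

**Theorem 3.4:** *Let $p\in(0,1)$.*

(i) *There is a procedure of level $p$ whose radius tends to zero almost surely whenever $f$ has an essential solution.*

(ii) *If the mean $f$ of $P$ has no essential solution, then for every $\eta\in(0,p)$ there is $w>0$ such that every procedure of level $p$ has $\operatorname{Prob}_P\{\hat r_N\ge w\}\ge p-\eta$ for all $N$.*

**Proof:** (i) We use a Rademacher bound as in [22]. Let $f_N$ be the sample mean and let $s_j$ be independent symmetric signs. By symmetrization, $\|f_N-f\|-2\|N^{-1}\sum s_jF_j\|$ has nonpositive mean. Changing one pair $(F_j,s_j)$ changes it by at most $6\sigma/N$. McDiarmid's inequality gives $\|f_N-f\|<\varepsilon_N$ with probability at least $p$, where
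$$\varepsilon_N=2\Big\|\frac1N\sum_{j=1}^Ns_jF_j\Big\|+\sigma\sqrt{\frac{18}{N}\ln\frac1{1-p}}.$$

Let $\hat x_N$ minimize $\sup_{\|g-f_N\|<\varepsilon_N}\operatorname{dist}(x,S(g))$ over $x\in\mathcal C$, and let $\hat r_N$ be the minimum. The distance is lower semicontinuous in $g$, so a countable dense set of maps suffices in the supremum. The supremum is Lipschitz in $x$, so a measurable minimizer exists.

This procedure has level $p$. The strong law in separable Banach spaces gives $f_N\to f$ and $\varepsilon_N\to0$ almost surely. Evaluating the objective at an essential solution shows that $\hat r_N\to0$.

(ii) Each $x\in\mathcal C$ has a neighbourhood that misses $S(f+h)$ for arbitrarily small $h$. By compactness there is $s>0$ such that every closed cube of side at most $s$ has the same property.

We use shifted grids, as in [23]. Put $m=\lceil2n/\eta\rceil$ and $w=s/(5m)$. For $j=1,\dots,m$, let $H_j$ be the set of points having a coordinate in $js/m+s\mathbb Z$. The points at distance at least $w$ from $H_j$ form disjoint closed cubes, finitely many of which meet $\mathcal C$. Combine their perturbations using fixed smooth cutoffs that equal one on the respective cubes and have disjoint supports. This gives arbitrarily small $h_j$ such that $S(f+h_j)$ lies within $w$ of $H_j$.

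Given $N$, put $\lambda=\eta/(2N)$ and take $\|h_j\|\le\lambda\sigma$. Let $Q_j$ draw from $P$ with probability $1-\lambda$ and return $(1-\lambda)h_j/\lambda$ otherwise. It belongs to the model. Its mean is $(1-\lambda)(f+h_j)$, whose solution set is $S(f+h_j)$, and $d_{\rm TV}(Q_j^N,P^N)\le\eta/2$. Hence, under $P$, the reported ball meets $S(f+h_j)$ with probability at least $p-\eta/2$.

If $\hat r_N<w$ and the ball meets this set, some coordinate of its centre is within $2w$ of $js/m+s\mathbb Z$. Since $4w<s/m$, this happens for at most $n$ values of $j$. Averaging over $j$ gives
$$p-\eta/2\le\operatorname{Prob}_P\{\hat r_N\ge w\}+n/m,$$
which proves (ii). ∎

## 4. Realization of the rates

We return to Assumption 2.1 and show that Theorem 3.1 lists every restriction on a finite-valued exponent function.

**Theorem 4.1:** *Let $0=p_0<p_1<\dots<p_s=1$ and $\beta_1>\dots>\beta_s\ge0$ be rational. There is an SVIP satisfying Assumption 2.1 such that, at $\theta_0=0$,*

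$$\beta_{\theta_0}(p)=\beta_i\qquad\text{for }p_{i-1}<p\le p_i.\tag{7}$$

*It can be chosen to be*

(i) *an equation on $\mathbb R^2$ with additive noise, $F(x,\xi)=\varphi(x)-\xi$;*

(ii) *if $\beta_1\le1$, a linear complementarity problem whose data are affine in $\xi\in\mathbb R^4$.*

**Proof:** Write $p_i=a_i/b$ with integers $a_i$ and $b\ge2$. For $j\le b$, let $I_{ij}\subseteq\{1,\dots,b\}$ consist of $a_i$ cyclically consecutive indices starting at $j$. For fixed $i$, each index belongs to exactly $a_i$ of these sets. By Theorem 3.1(i), it suffices to prove two statements for each $i$:

- $\mathrm{REB}(\beta_i,p_i)$ holds if $\beta_i>0$;
- $\mathrm{REB}(\beta,p)$ with $\beta>\beta_i$ forces $p\le p_{i-1}$.

(i) Divide the unit circle into $b$ consecutive closed arcs, and let $A_{ij}$ be the union of those indexed by $I_{ij}$. Choose a continuous semialgebraic map $\psi_{ij}$ from the circle onto $A_{ij}$ with finite fibres. A folding map will do, or the identity if $a_i=b$.

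For the pairs $(i,j)$ with $\beta_i>0$, choose points $x_{ij}$ at mutual distance at least three. Put
$$\varphi(x_{ij}+te)=t^{1/\beta_i}(1-t)\psi_{ij}(e),\qquad0\le t\le1,\quad\|e\|=1,$$
and $\varphi=0$ elsewhere. This map is continuous and semialgebraic.

Let $\theta\ne0$ be small, with direction $v$. Each $e\in\psi_{ij}^{-1}(v)$ gives two solutions. One is at distance of exact order $\|\theta\|^{\beta_i}$ from $x_{ij}$, and the other tends to $x_{ij}+e$ as $\theta\to0$ along this direction. There are no other solutions. Equal weights on $x_{i1},\dots,x_{ib}$ therefore give $\mathrm{REB}(\beta_i,p_i)$.

Now suppose that (4) holds with $\beta>\beta_i$. For each $l\le b$, choose $v_l$ inside the $l$th arc so that none of the points $x_{i'j}+e$, $e\in\psi_{i'j}^{-1}(v_l)$, occurs in (4). Only finitely many directions are excluded. Along $\theta=tv_l$, $t\downarrow0$, a tracked point must be some $x_{i'j}$ with $i'<i$ and $l\in I_{i'j}$. Each point thus counts for at most $a_{i-1}$ values of $l$. Summing (4) over $l$ gives $bp\le a_{i-1}$.

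(ii) We assemble a linear complementarity problem from four blocks.

- The row $0\le z\perp1-z\ge0$ makes $z$ binary.
- For an affine expression $\ell$ and a new variable $\lambda$, the row $0\le\lambda\perp\ell-\lambda\ge0$ is solvable exactly when $\ell\ge0$. Its solutions are then $\lambda=0$ and $\lambda=\ell$.
- A free variable $v=v^+-v^-$ and an equation $\ell=0$ are encoded by $0\le v^+\perp v^-+\ell\ge0$ and $0\le v^-\perp v^+-\ell\ge0$. These rows hold exactly when $v^\pm\ge0$, $v^+v^-=0$ and $\ell=0$.
- Repeatedly adding free variables with equations $v'=\theta_lv$ expresses $h(\theta)v$ linearly in the variables, for any polynomial $h$. The added variables are $O(\|\theta\||v|)$ near $\theta=0$.

Write $\beta_i=u_i/k$ with integers $0\le u_i\le k$, and define
$$D(\theta)=\theta_3^{2k}+\theta_4^{2k+2},\qquad G_i(\theta)=\theta_3^{u_i}\theta_4^{2k+2-u_i},$$
$$h_{ij}(\theta)=\prod_{l\notin I_{ij}}(\theta_1-l\theta_2)(\theta_1-(l+1)\theta_2).$$
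Using binary variables $z_{ij}$ and one free variable $y$, impose

$$\sum_{i,j}z_{ij}=1,\qquad h_{ij}(\theta)z_{ij}\ge0,\qquad D(\theta)y=\sum_{i,j}G_i(\theta)z_{ij}.\tag{8}$$

The first equation is imposed as two inequalities, and the last is paired with $y$. All data are affine in $\theta$.

When $D(\theta)\ne0$ there are finitely many solutions, so Assumption 2.1 holds. Each solution selects a pair $(i,j)$ with $h_{ij}(\theta)\ge0$ and has $y=G_i/D$. Every such pair occurs. If $\theta_4=0$, then $y=0$. Otherwise, writing $|\theta_3|=\tau|\theta_4|^{1+1/k}$, we have

$$|y|=|\theta_4|^{\beta_i}\frac{\tau^{u_i}}{1+\tau^{2k}}\le\|\theta\|^{\beta_i}.\tag{9}$$

At most one of the $b$ quadratic factors used in the $h_{ij}$ is negative at a given $\theta$. Hence, for each $i$, at least $a_i$ values of $j$ have $h_{ij}(\theta)\ge0$. Let $x_{ij}$ be the point with $z_{ij}=1$ and all other coordinates zero. If $\beta_i>0$, the solution selecting $(i,j)$ with all $\lambda$ variables zero is within $O(\|\theta\|^{\beta_i})$ of $x_{ij}$, by (9) and $\beta_i\le1$. Equal weights and Lemma 2.1(i) give $\mathrm{REB}(\beta_i,p_i)$.

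Finally, suppose that (4) holds with $\beta>\beta_i$. Choose $\tau>0$ so that $1/(1+\tau^{2k})$ is not the $y$-value of a point in (4). Consider the $b$ curves
$$\theta^l(t)=\big((l+\tfrac12)t,\ t,\ \tau t^{1+1/k},\ t\big),\qquad t\downarrow0.$$
On the $l$th curve, a pair $(i',j)$ can be selected only if $l\in I_{i'j}$. A solution with $i'\ge i$ cannot track any point in (4) for small $t$. Indeed, if $\beta_{i'}>0$, its $y$-value tends to zero more slowly than $t^\beta$. If $\beta_{i'}=0$, the choice of $\tau$ excludes it.

The $z$-coordinates of a tracked point determine the selected pair. So each point again counts on at most $a_{i-1}$ curves, and $bp\le a_{i-1}$. ∎

**Example 4.1:** Take $p_1=24/25$, $\beta_1=1$ and $\beta_2=0$ in Theorem 4.1(ii), and let $P$ be regular with mean zero. The resulting linear complementarity problem has a local Lipschitzian error bound [20]. It admits 95% confidence balls with radius $O_P(N^{-1/2})$, but no 99% procedure has radius tending to zero in probability. With $\beta_2=1/3$ instead, the optimal rate at 99% is $N^{-1/6}$.

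## 5. Summary

For semialgebraic SVIPs satisfying Assumption 2.1, the reverse error bound determines the optimal rate of a confidence ball containing a solution, at every regular distribution and every confidence level. This rate can be faster or slower than the one suggested by the ordinary error bound, and it can change with the level. For general $C^k$ sample maps on a compact convex body, shrinking is possible exactly when an essential solution exists.

The lower bounds concern uniformly valid procedures. They do not conflict with [1], where the error bound constant is additional information. The procedure of Section 3.1 solves a semialgebraic optimization problem, and we claim neither computational efficiency nor optimal constants. Theorem 3.4 gives no rates.
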